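# A Truncated Barrier Kernel Function and $O(\sqrt{1+\kappa}\,n^{2.372}\log\frac n\varepsilon)$ Arithmetic Complexity for $P_*(\kappa)$-Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We introduce a parametric kernel function whose two-sided logarithmic barrier is truncated at a prescribed slope. It yields a deterministic large-update interior-point method for $P_*(\kappa)$-linear complementarity problems of order $n$. The method starts from a strictly feasible point with $x_is_i\ge1$ for all $i$ and $x^Ts\le3n$. For each integer $1\le k\le n$, it reaches $x^Ts\le\varepsilon$ in $O(\sqrt{(1+\kappa)n/k}\,\log\frac n\varepsilon)$ iterations. An iteration forms and inverts one $n\times n$ matrix and modifies it in at most $k$ pairs of weights. The choice $k=n$ gives $O(\sqrt{1+\kappa}\log\frac n\varepsilon)$ iterations of $O(n^3)$ operations each. With delayed updates and fast matrix multiplication, the total cost is $O(\sqrt{1+\kappa}\,n^{2.372}\log\frac n\varepsilon)$. Operations are counted in exact real arithmetic with comparisons and square roots.

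**Key words:** *interior-point methods, $P_*(\kappa)$-linear complementarity problems, kernel function, large-update methods, partial updating, arithmetic complexity*

**Mathematics Subject Classification:** *90C33, 90C51*

## 1 Introduction

The linear complementarity problem (LCP) with data $M\in\mathbf R^{n\times n}$ and $q\in\mathbf R^n$ asks for vectors $x,s$ with

$$s=Mx+q,\qquad xs=0,\qquad x,s\ge0,$$

where $xs$ is the componentwise product. It covers the optimality conditions of linear optimization (LO) and of convex quadratic optimization. Following Kojima et al. [9], $M$ is a $P_*(\kappa)$-matrix, for $\kappa\ge0$, if

$$u^TMu\ge-4\kappa\sum_{i:\,u_i(Mu)_i>0}u_i(Mu)_i\qquad\text{for all }u\in\mathbf R^n. \tag{1.1}$$

The least such $\kappa$ is the handicap of $M$. The case $\kappa=0$ is the monotone LCP.

Interior-point methods (IPMs) with small updates solve $P_*(\kappa)$-LCPs in $O((1+\kappa)\sqrt n\log\frac n\varepsilon)$ iterations [9, 18]. Large-update methods have mostly been studied through kernel functions [2, 19]. Li et al. [15] obtained $O((1+2\kappa)n^{2/3}\log\frac n\varepsilon)$ iterations for a parametric kernel with a trigonometric barrier term. The best kernels in the framework of Lesaja and Roos [14] give $O((1+2\kappa)\sqrt n\log n\log\frac n\varepsilon)$.

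Recently, Ma, Végh and Vladu [17] broke the linear dependence on $\kappa$. They reduce the gap by a constant factor in

$$O\big(\min\{(1+\kappa)\sqrt n,\ \sqrt{1+\kappa}\,n^{9/8}\}\big)$$

Newton steps. To our knowledge, this is the best published bound in terms of $n$ and $\kappa$. In another direction, E.-Nagy and Végh [6] replace $\kappa$ by its best value under diagonal scalings, at the price of a larger polynomial in the input size.

For LO and monotone LCPs, much of the cost of the linear systems can be saved by updating only a few weights at a time. This idea is due to Karmarkar [8], and it gives $O(n^3L)$ operations for monotone LCPs of input length $L$ [11]. For LO it led to algorithms that run in about the time of one matrix multiplication per digit of accuracy [3, 5]; see also [22]. These analyses rely on monotonicity. Table 1 compares the bounds for general $\kappa$.

| Method | Iterations | Operations | Ref. |
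|---|---|---|---|
| Trigonometric kernel, large update | $(1+\kappa)n^{2/3}$ | $(1+\kappa)n^{3.039}$ | [15] |
| Best eligible kernels, large update | $(1+\kappa)\sqrt n\log n$ | $(1+\kappa)n^{2.872}$ | [14] |
| Small update | $(1+\kappa)\sqrt n$ | $(1+\kappa)n^{2.872}$ | [9, 18] |
| Newton steps in a weighted norm | $\sqrt{1+\kappa}\,n^{9/8}$ | $\sqrt{1+\kappa}\,n^{3.497}$ | [17] |
| Large update, $k=1$ | $\sqrt{(1+\kappa)n}$ | $\sqrt{1+\kappa}\,n^{2.872}$ | Theorem 4.6 |
| Large update, $k=n$ | $\sqrt{1+\kappa}$ | $\sqrt{1+\kappa}\,n^{3}$ | Theorem 4.6 |
| Large update, $k=\lceil\sqrt n\rceil$ | $\sqrt{1+\kappa}\,n^{1/4}$ | $\sqrt{1+\kappa}\,n^{2.372}$ | Theorem 4.8 |

Table 1. Orders of the bounds, without the factor $\log\frac n\varepsilon$. Earlier methods are charged one dense linear system per iteration, solved by fast matrix multiplication. The row $k=n$ uses only classical multiplication.

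We work with the following kernel function. For a parameter $\lambda>0$, put $\sigma=\frac1{2(1+\lambda)}$ and $b=\frac32-\sigma$, and let

$$\psi(t)=\phi(t^2),\qquad
\phi(w)=\begin{cases}-|w-1|-\frac12\log(1-2|w-1|),&\frac12<w\le b,\\[2pt] \phi(b)+\lambda(w-b),&w>b.\end{cases} \tag{1.2}$$

Thus $\phi$ is a barrier for the interval $(\frac12,\frac32)$, continued linearly once its slope reaches $\lambda$. As usual, $\psi(1)=\psi'(1)=0$. Unlike the kernels of [2, 15], $\psi$ has its pole at $1/\sqrt2$.

Our main result is Theorem 4.8. From a starting point as in (3.1) below, which includes the start $xs=e$ of [15], a large-update method finds a feasible point with $x^Ts\le\varepsilon$ in

$$O\Big(\sqrt{1+\kappa}\;n^{2.372}\log\frac n\varepsilon\Big)$$

real arithmetic operations. In the accounting of Table 1, this improves the bound of [17] by the factor $\min\{\sqrt{(1+\kappa)n},\,n^{9/8}\}$. Theorem 4.6 gives the underlying iteration bounds, which improve both the large-update bound of [15] and the bound of [17]. For $k=1$ an iteration solves a single linear system. For larger $k$ it computes up to $k$ directions from one inverse. The exponent $\frac12$ of $\kappa$ is the one attained in [17], and we do not lower it.

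The method descends on a separable quadratic function that lies above the barrier function. We show that this model cannot be minimized near its center while the gap is large. The argument depends only on the products of paired partial derivatives of the model. It therefore tolerates weights that are wrong by a constant factor, whatever the value of $\kappa$.

Several ingredients are known. Descent on an upper model is the majorization–minimization principle [7]. Kojima, Megiddo and Ye [10] bound a projected gradient from below through properties of $M^T$. Anstreicher and Bosch [1] charge rank-one updates to the decrease of a potential function. The schedule in Section 4.4 is adapted from [3, 5, 13].

Section 2 studies the kernel function and its local models, and Section 3 describes the algorithm. Section 4 contains the analysis and the complexity bounds. Section 5 concludes. Three elementary estimates are proved in the appendices.

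Throughout, $n\ge3$ and $0<\varepsilon\le1$. We write $e$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, and $z=(x,s)$. A point $z$ is strictly feasible if $s=Mx+q$ and $x,s>0$. An operation is an arithmetic operation, a comparison or a square root of real numbers.

## 2 The new parametric kernel function

Define, for $w>\frac12$,

$$r(w)=\begin{cases}\frac12-|w-1|,&w\le b,\\ \sigma+w-b,&w>b,\end{cases}\qquad\quad a(w)=r(w)\phi'(w).$$

Since $b-1=\frac12-\sigma=\lambda\sigma$, both $r$ and $\phi'$ are continuous. Differentiation gives

$$\phi'(w)=\frac{w-1}{r(w)},\quad \phi''(w)=\frac1{2r(w)^2}\quad(w<b),\qquad\quad \phi'(w)=\lambda\quad(w\ge b). \tag{2.1}$$

Hence $a(w)=w-1$ for $w\le b$, and $a(w)=\lambda r(w)$ for $w\ge b$.

**Lemma 2.1.** *The following statements hold for $w>\frac12$.*

(i) *The function $r$ is $1$-Lipschitz, and $0<r(w)\le w-\frac12$.*

(ii) *The function $\phi$ is convex and nonnegative, $\phi'\le\lambda$, and $\phi''(w)\le\frac1{2r(w)^2}$ for $w\ne b$.*

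(iii) *If $|a(w)|<\frac14$, then $w\le20\,r(w)^2$.*

*Proof.* The function $r$ has slopes $\pm1$ and equals $w-\frac12$ for $w\le1$, which gives (i). Part (ii) follows from (2.1) and $\phi(1)=\phi'(1)=0$.

For (iii), first let $w\le b$. Then $|w-1|<\frac14$, so $r(w)>\frac14$ and $w<\frac54<20r(w)^2$. Now let $w>b$. Then $\frac14>\lambda r(w)\ge\lambda\sigma=\frac12-\sigma$, so $r(w)\ge\sigma>\frac14$. Therefore

$$w=r(w)+\tfrac32-2\sigma<r(w)+1<5r(w)<20r(w)^2.\qquad\square$$

For $\mu>0$ and $x,s>0$ with $x_is_i>\mu/2$ for all $i$, the barrier function is

$$\Psi(z;\mu)=\sum_{i=1}^n\psi\Big(\sqrt{x_is_i/\mu}\Big)=\sum_{i=1}^n\phi(x_is_i/\mu)\ \ge0 .$$

**Lemma 2.2.** *Let $0<\theta<1$ and $x^Ts\le3n\mu$. Then*

$$\Psi(z;(1-\theta)\mu)\le\Psi(z;\mu)+\frac{3\theta\lambda n}{1-\theta}.$$

*Proof.* The argument $x_is_i/\mu$ grows by $\frac\theta{1-\theta}\,x_is_i/\mu$, and $\phi'\le\lambda$. Sum over $i$. $\square$

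In the rest of this section, $\mu$ is fixed and $(x,s)$ denotes a single pair of scalars, with $w=xs/\mu$. For $x,s>0$ and $w>\frac12$, its *ideal weights* are

$$\Omega(x,s)=\frac{8(1+|a(w)|)\,w^2}{r(w)^2}\Big(\frac1{x^2},\frac1{s^2}\Big).$$

Fix a *center* $(\bar x,\bar s)>0$ with $\bar w=\bar x\bar s/\mu>\frac12$, and write $\bar r=r(\bar w)$ and $\bar a=a(\bar w)$. Weights $(D_1,D_2)$ are *admissible* at this center if

$$\tfrac12\Omega(\bar x,\bar s)\le(D_1,D_2)\le2\Omega(\bar x,\bar s).$$

For admissible weights, the *local model* is

$$m(x,s)=\phi(\bar w)+\frac{\phi'(\bar w)}\mu\big(\bar s(x-\bar x)+\bar x(s-\bar s)\big)+\frac{D_1}2(x-\bar x)^2+\frac{D_2}2(s-\bar s)^2 .$$

We measure displacements from the center by

$$y=(y_1,y_2)=\frac{\bar w}{\bar r}\Big(\frac{x-\bar x}{\bar x},\frac{s-\bar s}{\bar s}\Big).$$

In these coordinates,

$$m=\phi(\bar w)+\bar a(y_1+y_2)+\tfrac12(h_1y_1^2+h_2y_2^2),\qquad 4(1+|\bar a|)\le h_j\le16(1+|\bar a|). \tag{2.2}$$

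Put $\rho=\frac1{160}$. The first lemma says that the model exceeds $\phi$ by a definite amount away from the center.

**Lemma 2.3.** *Let $\|y\|_\infty\le\rho$. Then $x,s>0$, $w>\frac12$,*

$$|w-\bar w|\le1.5\,\bar r\|y\|\le0.02\,\bar r, \tag{2.3}$$

*and*

$$m(x,s)\ge\phi(w)+\|y\|^2 .$$

*Proof.* See Appendix A.

The next lemma links the model to (1.1). The two partial derivatives of $m$ may have opposite signs, but then their product is small.

**Lemma 2.4.** *Let $\|y\|_\infty\le\rho$. Then*

$$\mu\,\frac{\partial m}{\partial x}\,\frac{\partial m}{\partial s}\ \ge\ \frac14\,\bar w\,\phi'(\bar w)^2-4000\|y\|^2 .$$

*Proof.* See Appendix B.

Finally, the ideal weights change slowly.

**Lemma 2.5.** *Let $\|y\|_\infty\le\rho$. Then, for $j=1,2$,*

$$|\log\Omega_j(x,s)-\log\Omega_j(\bar x,\bar s)|\le12\|y\| .$$

*Proof.* See Appendix C.

The constants in these three lemmas do not depend on $\lambda$.

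## 3 The kernel-based IPMs for $P_*(\kappa)$-LCPs

### 3.1 The central path for $P_*(\kappa)$-LCPs

We assume that $M$ is a $P_*(\kappa)$-matrix and that we are given a strictly feasible point $(x^0,s^0)$ with

$$x^0s^0\ge e,\qquad (x^0)^Ts^0\le3n. \tag{3.1}$$

After multiplying $x^0$, $s^0$ and $q$ by a common scalar, this covers every strictly feasible point whose smallest product is at least a third of the average product.

For each $\mu>0$ there is a unique strictly feasible point with $xs=\mu e$, and these points form the central path [9]. They are exactly the feasible zeros of $\Psi(\cdot\,;\mu)$. The algorithm does not approach them closely. It keeps $xs>\frac\mu2e$ at all times, and it reduces $\mu$ as soon as $x^Ts\le3n\mu$.

### 3.2 The new search directions for $P_*(\kappa)$-LCPs

Fix an integer $1\le k\le n$ and set

$$\lambda=\sqrt{(1+4\kappa)k/n}. \tag{3.2}$$

Each pair $(x_i,s_i)$ has its own center and admissible weights. These determine a model $m_i$ and a displacement $y^i$. The centers together need not form a feasible point. Define

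$$Q(z)=\sum_{i=1}^nm_i(x_i,s_i),\qquad Y(z)=\sum_{i=1}^n\|y^i\|^2 .$$

The Hessian of $Q$ is the positive diagonal matrix $D=\mathrm{diag}(D_x,D_s)$ of order $2n$ formed by the weights.

The search direction $\Delta z=(\Delta x,\Delta s)$ leads from the current feasible point to the minimizer of $Q$ subject to $s=Mx+q$. It solves

$$(D_x+M^TD_sM)\Delta x=-\big(\nabla_xQ(z)+M^T\nabla_sQ(z)\big),\qquad \Delta s=M\Delta x. \tag{3.3}$$

Equivalently,

$$\Delta z=-G\nabla Q(z),\qquad G=A(A^TDA)^{-1}A^T,\qquad A=\begin{pmatrix}I\\M\end{pmatrix}. \tag{3.4}$$

The model is used only in the region

$$\|y^i\|_\infty\le\rho\quad(i=1,\dots,n),\qquad Y(z)\le\rho^2k. \tag{3.5}$$

To *recenter* pair $i$ means to move its center to its current value and to give it the ideal weights there. Afterwards $y^i=0$ and $m_i(x_i,s_i)=\phi(x_is_i/\mu)$.

### 3.3 The generic IPMs for $P_*(\kappa)$-LCPs

An outer iteration reduces $\mu$ by the factor $1-\theta$. An inner iteration centers all pairs at the current point and moves toward the minimizer of $Q$. Whenever a single pair blocks the move, that pair is recentered and the direction is corrected. This happens at most $k$ times. The algorithm is shown in Figure 1.

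---

**Generic IPMs for $P_*(\kappa)$-LCPs**

**Input:** a point satisfying (3.1); an accuracy $\varepsilon$; a barrier update parameter $0<\theta<1$; an integer $1\le k\le n$.

Set $z:=(x^0,s^0)$ and $\mu:=1$. While $3n\mu>\varepsilon$, perform the following outer iteration.

1. Set $\mu:=(1-\theta)\mu$.
2. While $x^Ts>3n\mu$, perform the following inner iteration.
   - (a) Center every pair at its current value and choose admissible weights. Set $j:=0$.
   - (b) Compute $\Delta z$ from (3.3) and the default step size $\alpha$. Set $z:=z+\alpha\Delta z$.
   - (c) If $\alpha=1$ or $Y(z)=\rho^2k$, end the inner iteration.
   - (d) Recenter one pair with $\|y^i\|_\infty=\rho$ and set $j:=j+1$. If $j=k$, end the inner iteration. Otherwise go to (b).

Figure 1: Algorithm

---

The simplest choice in (a) is to use the ideal weights. A cheaper choice is given in Section 4.4.

## 4 The analysis and the complexity of the algorithms

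We first show that an inner iteration either decreases $\Psi$ by $\rho^2k$ or ends the inner loop. We then count iterations and operations.

### 4.1 The default step size

The default step size is the largest $\alpha\in[0,1]$ for which $z+\alpha\Delta z$ satisfies (3.5). Each $y^i$ is affine in $\alpha$. So $\alpha$ is found in $O(n)$ operations, by a ratio test and one quadratic equation.

**Lemma 4.1.** *Every inner iteration is well defined. All iterates are strictly feasible and satisfy $xs>\frac\mu2e$. If $k=1$, step (d) is never reached.*

*Proof.* Condition (3.5) holds after (a), and steps (b) and (d) preserve it. By Lemma 2.3, it implies $x,s>0$ and $xs>\frac\mu2e$. Reducing $\mu$ preserves the last inequality, and (3.3) preserves $s=Mx+q$.

If $\alpha<1$, some inequality in (3.5) is tight at the new point. So when step (d) is reached, $Y(z)<\rho^2k$ and some pair has $\|y^i\|_\infty=\rho$. This implies $\rho^2\le Y(z)<\rho^2k$, and hence $k>1$. $\square$

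### 4.2 The decrease of the value of $\Psi$ during an inner iteration

Call an inner iteration *full* if its last step has $\alpha=1$.

**Lemma 4.2.** *No inner iteration increases $\Psi$. An inner iteration that is not full decreases $\Psi$ by at least $\rho^2k$.*

*Proof.* Let $z$ and $z^+$ be the first and last points of the iteration, and let $j$ be the number of recenterings. After (a), the value of $Q$ at the current point is $\Psi(z;\mu)$.

Step (b) does not increase this value, because it moves toward a minimizer of the convex function $Q$. Step (d) replaces $m_i(x_i,s_i)$ by $\phi(x_is_i/\mu)$. By Lemma 2.3, this lowers the value by at least $\|y^i\|^2\ge\rho^2$. Applying Lemma 2.3 to the final model gives

$$\Psi(z^+;\mu)\le Q(z^+)-Y(z^+)\le\Psi(z;\mu)-j\rho^2-Y(z^+).$$

If the iteration is not full, then $j=k$ or $Y(z^+)=\rho^2k$. $\square$

The handicap enters the analysis only in the next lemma. We use the following theorem of Väliaho [20]; see also [17, Theorem 2.6]. *If $M$ is a $P_*(\kappa)$-matrix, then so is $M^T$.*

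**Lemma 4.3.** *A full inner iteration ends at a point with $x^Ts\le3n\mu$.*

*Proof.* The last point $z$ satisfies (3.5) and minimizes the current model $Q$ subject to $s=Mx+q$. So with $u=\nabla_sQ(z)$ we have $\nabla_xQ(z)=-M^Tu$. Define

$$\pi_i=\mu\,\frac{\partial m_i}{\partial x_i}\,\frac{\partial m_i}{\partial s_i}=-\mu\,u_i(M^Tu)_i .$$

Inequality (1.1) for $M^T$ states that

$$\sum_{i=1}^n\pi_i\le4\kappa\sum_{i:\,\pi_i<0}|\pi_i| .$$

Let $\bar w_i$ be the value of $w$ at the center of pair $i$. By Lemma 2.4,

$$\pi_i\ge\tfrac14\bar w_i\phi'(\bar w_i)^2-4000\|y^i\|^2 .$$

In particular, $|\pi_i|\le4000\|y^i\|^2$ whenever $\pi_i<0$. Therefore

$$\frac14\sum_{i=1}^n\bar w_i\phi'(\bar w_i)^2\le4000(1+4\kappa)Y(z).$$

Since $Y(z)\le\rho^2k$ and $16000\rho^2<1$, it follows from (3.2) that

$$\sum_{i=1}^n\bar w_i\phi'(\bar w_i)^2\le(1+4\kappa)k=\lambda^2n .$$

If $\bar w_i>b$, then $\phi'(\bar w_i)=\lambda$. So the $\bar w_i$ that exceed $b$ sum to at most $n$. Each of the others is at most $\frac32$, and hence $\sum_i\bar w_i\le\frac52n$.

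Finally, (2.3) and $r(\bar w_i)\le\bar w_i$ give $x_is_i/\mu\le1.02\,\bar w_i$. Thus $x^Ts\le2.55\,n\mu$. $\square$

### 4.3 The iteration bounds for large- and small-update methods

**Lemma 4.4.** *For every choice of admissible weights, the algorithm stops at a strictly feasible point with $x^Ts\le\varepsilon$. The numbers $N_0$ of outer iterations and $N$ of inner iterations satisfy*

$$N_0\le\Big\lceil\frac1\theta\log\frac{3n}\varepsilon\Big\rceil,\qquad
N\le N_0+\frac1{\rho^2}\sqrt{\frac{(1+4\kappa)n}k}\,\Big(2+\frac{3\theta N_0}{1-\theta}\Big). \tag{4.1}$$

*Proof.* By Lemma 4.3, a full inner iteration ends the inner loop. Every other inner iteration decreases the nonnegative function $\Psi$ by at least $\rho^2k$. So each inner loop is finite. The bound on $N_0$ follows from $(1-\theta)^t\le\exp(-\theta t)$, and at termination $x^Ts\le3n\mu\le\varepsilon$.

For $w\ge1$ we have $\phi(w)\le\lambda(w-1)$. Hence (3.1) gives $\Psi\le2\lambda n$ at the start. The inequality $x^Ts\le3n\mu$ holds before every update of $\mu$. So by Lemma 2.2, each update increases $\Psi$ by at most $3\theta\lambda n/(1-\theta)$.

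By Lemma 4.2, the number of inner iterations that are not full is therefore at most

$$\frac{\lambda n}{\rho^2k}\Big(2+\frac{3\theta N_0}{1-\theta}\Big).$$

At most $N_0$ inner iterations are full, and $\lambda n/k=\sqrt{(1+4\kappa)n/k}$. $\square$

Next we bound the cost of an inner iteration. Suppose that $D$ is replaced by a positive diagonal matrix $D+E$, and let $J$ be the set of indices with $E_{jj}\ne0$. By the Woodbury formula, the matrix $G$ of (3.4) is replaced by

$$G-G_{\cdot J}\big(E_{JJ}^{-1}+G_{JJ}\big)^{-1}G_{J\cdot}. \tag{4.2}$$

The middle matrix is nonsingular because $A^TDA$ and $A^T(D+E)A$ are.

**Lemma 4.5.** *Given the matrix $G$ for the weights chosen in (a), an inner iteration takes $O(n^2+nk^2)$ operations.*

*Proof.* The first direction costs $O(n^2)$ operations. A recentering changes two weights. By (4.2), the current matrix $G$ is thus the initial one plus at most $2k$ matrices of rank one. We store these in factored form, so any column of the current $G$ is available in $O(nk)$ operations.

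We maintain $\nabla Q(z)$ and $p=G\nabla Q(z)=-\Delta z$ under three kinds of change.

- A step of size $\alpha$ adds $\alpha D\Delta z$ to the gradient. Since $GDG=G$, it replaces $p$ by $(1-\alpha)p$.
- Adding $\delta$ to entry $j$ of the gradient adds $\delta G_{\cdot j}$ to $p$.
- Adding $\delta$ to $D_{jj}$, with the gradient held fixed, subtracts $\frac{\delta p_j}{1+\delta G_{jj}}G_{\cdot j}$ from $p$.

A recentering consists of two changes of the second kind and two of the third. So each of the at most $k$ passes through (b)–(d) costs $O(nk)$ operations. $\square$

**Theorem 4.6.** *Let $M$ be a $P_*(\kappa)$-matrix, let the starting point satisfy (3.1), and let $\theta\in(0,1)$ be a constant. For every integer $1\le k\le n$, the algorithm finds a strictly feasible point with $x^Ts\le\varepsilon$ in*

$$O\Big(\sqrt{\frac{(1+\kappa)n}k}\,\log\frac n\varepsilon\Big)$$

*inner iterations. In particular, it needs*

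(i) *for $k=1$: $O(\sqrt{(1+\kappa)n}\log\frac n\varepsilon)$ iterations, each solving one linear system (3.3);*

(ii) *for $k=\lceil\sqrt n\rceil$: $O(\sqrt{1+\kappa}\,n^{1/4}\log\frac n\varepsilon)$ iterations, each computing one matrix $G$ and using $O(n^2)$ further operations;*

(iii) *for $k=n$: $O(\sqrt{1+\kappa}\log\frac n\varepsilon)$ iterations, each using $O(n^3)$ operations.*

*Proof.* The iteration bound is (4.1). Part (i) follows from Lemma 4.1. Parts (ii) and (iii) follow from Lemma 4.5, since $G$ is obtained from one inversion and a constant number of products of $n\times n$ matrices. $\square$

For small updates, $\theta=\Theta(1/\sqrt n)$ with $\theta\le\frac12$, inequality (4.1) gives the same iteration bound as in (i).

### 4.4 The arithmetic complexity

Let $\omega(\beta)$ be the exponent of multiplying an $n\times n^\beta$ matrix by an $n^\beta\times n$ matrix, and let $\omega=\omega(1)$. We use the following known facts.

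- The function $\omega(\beta)$ is convex [16], and $\omega(\beta)\ge2$.
- For every fixed $\eta>0$, a nonsingular matrix of order $p$ can be inverted in $O(p^{\omega+\eta})$ operations [4].
- One has $\omega<2.372$ [21] and $\omega(\frac12)<2.05$ [12].

Define

$$\omega_*=\max\{\omega,\ \omega(\tfrac12)+\tfrac14\},\qquad\text{so that}\quad 2.25\le\omega_*<2.372 .$$

Convexity gives $\omega(\beta)\le\omega_*-\frac{1-\beta}2$ for $\frac12\le\beta\le1$. Consequently, for fixed $\eta>0$ and any $p\ge\max\{|J|,\sqrt n\}$, the update (4.2) costs

$$O\big(n^{\omega_*+\eta}\sqrt{p/n}\big) \tag{4.3}$$

operations. To see this, we may assume $p\le2n$. The outer product in (4.2) obeys (4.3), uniformly in $p$, if we round $\log_np$ up to a grid of mesh $\eta$. The inversion and the remaining product cost $O(np^{\omega-1+\eta})$, which also obeys (4.3) because $\omega-1\ge\frac12$.

We now take $k=\lceil\sqrt n\rceil$ and $L=\lceil\frac12\log_2(n/k)\rceil\ge1$. The inner iterations of each outer iteration are divided into consecutive *periods* of $2^L$ iterations, the last of which may be shorter. At the start of a period, all pairs receive their ideal weights and $G$ is computed from scratch.

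After iteration $t$ of a period, put

$$\delta_i^t=\begin{cases}1,&\text{if pair } i\text{ was recentered in step (d) of iteration } t,\\ 12\|y^i\|,&\text{otherwise,}\end{cases}$$

where $y^i$ is the final displacement in that iteration. If the period continues, *mark* pair $i$ when

$$\delta_i^{t-2^\ell+1}+\dots+\delta_i^t\ge\frac1{4L}\qquad\text{for some integer }\ell\ge0\text{ such that }2^\ell\text{ divides } t. \tag{4.4}$$

Marked pairs receive their ideal weights at the current point. The other pairs keep their weights. Note that every recentered pair is marked, through $\ell=0$. The rank-one terms of Lemma 4.5 are discarded, and the stored matrix $G$ is updated by one application of (4.2).

**Lemma 4.7.** *The weights chosen in this way are admissible. If $2^\ell$ is the largest power of two dividing $t$, then $O(L^24^\ell k)$ pairs are marked after iteration $t$.*

*Proof.* Consider pair $i$ after iteration $t<2^L$. Let $t_0\le t$ be the last time at which it was marked, with $t_0=0$ if it has not been marked in this period. Its weights are the ideal weights at time $t_0$.

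The integers in $(t_0,t]$ split into at most $2L$ blocks of the form $(t'-2^{\ell'},t']$ with $2^{\ell'}$ dividing $t'$. The pair was not marked at the end of any of these blocks. Hence (4.4) gives

$$\sum_{t_0<t'\le t}\delta_i^{t'}\le\frac12 .$$

In particular, the pair was not recentered in step (d) of these iterations. By Lemma 2.5, the logarithms of its ideal weights have changed by at most $\frac12<\log2$. So its weights are admissible.

For the second statement, (3.5) gives $\|\delta^t\|^2\le k+144\rho^2k\le2k$. A sum of $2^{\ell'}$ such vectors has squared norm at most $2\cdot4^{\ell'}k$. So at most $32L^24^{\ell'}k$ of its entries reach $\frac1{4L}$. Sum over $0\le\ell'\le\ell$. $\square$

**Theorem 4.8.** *Let $M$ be a $P_*(\kappa)$-matrix, let the starting point satisfy (3.1), and let $\theta\in(0,1)$ be a constant. Take $k=\lceil\sqrt n\rceil$ and choose the weights as above. For every fixed $\bar\omega>\omega_*$, the algorithm finds a strictly feasible point with $x^Ts\le\varepsilon$ in*

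$$O\Big(\sqrt{1+\kappa}\;n^{\bar\omega}\log\frac n\varepsilon\Big)$$

*operations. In particular, one can take $\bar\omega=2.372$.*

*Proof.* Fix $0<\eta<\bar\omega-\omega_*$. By Lemma 4.7, Lemma 4.4 applies, so

$$N_0+N\sqrt{k/n}=O\Big(\sqrt{1+\kappa}\,\log\frac n\varepsilon\Big). \tag{4.5}$$

We bound the three parts of the work.

*Starts of periods.* There are at most $N_0+N2^{-L}\le N_0+N\sqrt{k/n}$ periods. Starting one costs $O(n^{\omega+\eta})$ operations.

*Inner iterations.* By Lemma 4.5, each costs $O(n^2)$ operations. This also covers the tests (4.4), if prefix sums of the vectors $\delta^t$ are kept. Since $\omega_*\ge2.25$, we have $n^2=O(n^{\omega_*}\sqrt{k/n})$.

*Updates of $G$.* For each $0\le\ell<L$, at most $N/2^\ell$ iterations have an index $t$ in their period that is divisible by $2^\ell$. If $2^\ell$ is the largest power of two dividing $t$, then by Lemma 4.7 and (4.3) the update costs

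$$O\big(n^{\omega_*+\eta}L\,2^\ell\sqrt{k/n}\big).$$

Summing over the iterations and over $\ell$ gives $O(L^2n^{\omega_*+\eta}N\sqrt{k/n})$.

The total is $O\big(L^2n^{\omega_*+\eta}(N_0+N\sqrt{k/n})\big)$. The theorem follows from (4.5) and $L=O(\log n)$. $\square$

**Remark 4.1.** The value of $\kappa$ need not be known. Run the algorithm with $1+4\kappa$ in (3.2) replaced by the guesses $1,4,16,\dots$ in turn. Abandon a run when a full inner iteration ends with $x^Ts>3n\mu$. Until then, the counting in Lemma 4.4 remains valid with the guessed value. By Lemma 4.3, no run with a guess of at least $1+4\kappa$ is abandoned. The bounds for successive runs form a geometric series, so Theorems 4.6 and 4.8 keep their orders.

## 5 Conclusions and remarks

We have given a large-update IPM for $P_*(\kappa)$-LCPs based on a truncated barrier kernel function. From a starting point satisfying (3.1), it needs $O(\sqrt{1+\kappa}\log\frac n\varepsilon)$ iterations of cubic cost. With delayed updates and fast matrix multiplication, it needs $O(\sqrt{1+\kappa}\,n^{2.372}\log\frac n\varepsilon)$ operations in total. The method uses a different kernel and different directions from those of [15], so these bounds do not apply to the algorithm studied there.

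Three questions remain. First, the handicap can be exponential in the input size, and we do not know whether its exponent can be reduced below $\frac12$. Second, our bounds count exact real operations, and we have not analyzed finite precision. Third, the constants were chosen to keep the proofs short, and the practical behavior of the method has not been tested.

## Appendix A. Proof of Lemma 2.3

*Proof.* We have $x=\bar x(1+\bar ry_1/\bar w)$ and $s=\bar s(1+\bar ry_2/\bar w)$. Both are positive, since $\bar r\le\bar w$ and $\|y\|_\infty\le\rho$. Multiplying them gives

$$w-\bar w=\bar r\Big(y_1+y_2+\frac{\bar r}{\bar w}\,y_1y_2\Big). \tag{A.1}$$

Hence $|w-\bar w|\le(\sqrt2+\rho)\bar r\|y\|$. Together with $\|y\|\le\sqrt2\rho$, this proves (2.3).

By Lemma 2.1(i), it follows that $w>\frac12$ and that $r\ge0.98\,\bar r$ on the interval between $\bar w$ and $w$. The function $\phi'$ is continuous and piecewise smooth. So Lemma 2.1(ii), (A.1) and (2.3) give

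$$\begin{aligned}
\phi(w)&\le\phi(\bar w)+\phi'(\bar w)(w-\bar w)+\frac{(w-\bar w)^2}{4(0.98\,\bar r)^2}\\
&\le\phi(\bar w)+\bar a(y_1+y_2)+|\bar a|\,|y_1y_2|+\|y\|^2\\
&\le\phi(\bar w)+\bar a(y_1+y_2)+(1+|\bar a|)\|y\|^2 .
\end{aligned}$$

By (2.2), the quadratic part of $m$ is at least $2(1+|\bar a|)\|y\|^2$. Therefore $m-\phi(w)\ge\|y\|^2$. $\square$

## Appendix B. Proof of Lemma 2.4

*Proof.* Put $\xi_j=h_jy_j$. By (2.2),

$$\mu\,\frac{\partial m}{\partial x}\,\frac{\partial m}{\partial s}=\frac{\bar w}{\bar r^2}(\bar a+\xi_1)(\bar a+\xi_2),\qquad |\xi_j|\le16(1+|\bar a|)|y_j| .$$

Note also that $\bar w\bar a^2/\bar r^2=\bar w\phi'(\bar w)^2$. We distinguish two cases.

Case 1: $|\bar a|\ge\frac14$. Then $1+|\bar a|\le5|\bar a|$, so $|\xi_j|\le80\rho|\bar a|=\frac12|\bar a|$. Hence $(\bar a+\xi_1)(\bar a+\xi_2)\ge\frac14\bar a^2$, and the claim follows.

Case 2: $|\bar a|<\frac14$. Then $|\xi_j|\le20|y_j|$, and

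$$(\bar a+\xi_1)(\bar a+\xi_2)=\tfrac12(\bar a+\xi_1+\xi_2)^2+\tfrac12(\bar a^2-\xi_1^2-\xi_2^2)\ge\tfrac12\bar a^2-200\|y\|^2 .$$

By Lemma 2.1(iii), $\bar w/\bar r^2\le20$. Multiplying the last inequality by $\bar w/\bar r^2$ proves the claim. $\square$

## Appendix C. Proof of Lemma 2.5

*Proof.* The function

$$\gamma(w)=\log(1+|a(w)|)+2\log w-2\log r(w)$$

is continuous and piecewise smooth. We bound its derivative term by term.

For $w<b$ we have $|a'(w)|=1\le1/r(w)$. For $w>b$ we have

$$\frac{|a'(w)|}{1+|a(w)|}=\frac\lambda{1+\lambda r(w)}\le\frac1{r(w)} .$$

Moreover, $1/w\le1/r(w)$ and $|r'(w)|\le1$. Hence $|\gamma'(w)|\le5/r(w)$ wherever the derivative exists.

As in Appendix A, $r\ge0.98\,\bar r$ between $\bar w$ and $w$. So (2.3) gives

$$|\gamma(w)-\gamma(\bar w)|\le\frac{5\cdot1.5}{0.98}\|y\|\le8\|y\| .$$

Finally, $\log\Omega_1=\log8+\gamma(w)-2\log x$, and $|\log(x/\bar x)|\le2|y_1|$. Thus $\log\Omega_1$ changes by at most $12\|y\|$. The argument for $\Omega_2$ is the same. $\square$
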